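# Efficient Generic Covariate Adjustment for Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Sasaki and Yu (2026) show that reweighting extends covariate adjustment to nonlinear estimands in regression discontinuity designs (RDDs). Their weights leave part of the covariate information unused. This paper constructs one closed-form set of weights, computed without the outcomes, and proves a functional central limit theorem that holds jointly over convex losses and derivative orders. Under their assumptions, the limiting covariance for quantile effects and kinks is never larger than theirs and is typically smaller. When the whole covariate distribution is smooth through the cutoff, the weights also improve on the best flexible regression adjustment and attain a convolution bound for the entire process. With smoothing bias included, they attain an exact local minimax bound simultaneously for the mean effect, its derivatives and every quantile effect.

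## 1 Introduction

Researchers add covariates to an RDD to gain precision. For the mean effect, Calonico, Cattaneo, Farrell and Titiunik (2019, CCFT) justify linear regression adjustment, and Noack, Olma and Rothe (2026, NOR) find the best function of the covariates to subtract from the outcome. Such subtraction changes the estimand when the target is a quantile. Ma, Sasaki and Yu (2026, MSY), building on Ma and Yu (2020), instead reweight the sample so that the covariate means agree at the cutoff. Their Theorem 2 gives the Gaussian limit of the reweighted quantile effect process, and their Theorem 5 treats kinks.

This paper determines how much precision such a generic adjustment can deliver. Our weights differ from those of MSY in two ways. They can balance infinitely many functions of the covariates. They also balance these functions against a single curve fitted through the cutoff, instead of only equating two boundary estimates.

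We obtain three results. First, Theorem 1 extends the limit theorem of MSY to families of convex losses and all derivative orders, including quantile kinks, which they leave open. One choice of tuning reproduces their quantile limit, and another lowers its covariance with no further assumption. Second, Theorem 3 shows that, with a complete set of balancing functions, no regular adjustment of the same local polynomial estimator has a more concentrated limit process. Third, Theorem 4 accounts for smoothing bias. It shows that no estimator, even one tailored to a single outcome and quantile, has a smaller sum of worst-case variance and worst-case squared bias.

Several ingredients have precedents. Quadratic and kernel balancing appear in Zubizarreta (2015) and Wong and Chan (2018). Chan, Yam and Zhang (2016) obtain efficiency from growing balance constraints under unconfoundedness, and Irish, Zubizarreta and Luedtke (2026) use balancing weights for many estimands when comparing treatment arms. For the mean RDD effect, Frölich and Huber (2019) average conditional effects over covariates from both sides, and Armstrong and Kolesár (2018) note that optimal inference depends on the smoothness of the covariate means. Our minimax argument adapts the hardest-subfamily method of Donoho (1994) and Low (1995). That one smoother can be linear minimax for all functionals over an ellipsoid is known from Li (1982). Proofs are in the supplement.

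**Notation.** The data $(Y_i,X_i,Z_i)$, $i\le n$, are i.i.d. copies of the outcome, the score and the covariates. The cutoff is zero, and $s\in\{+,-\}$ denotes a side. In a formula involving $x$ or $u$, $s$ is the sign of that argument. Let $\mu_A(x)=\mathrm E[A\mid X=x]$. Limits of conditional moments as $x\to0_s$ are written $\mu_{A,s}$, $\mathrm{Var}_s$ and $\mathrm{Cov}_s$. For a bandwidth $h$ and an order $p\ge1$, put $u_i=X_i/h$, $\mathbf u=(1,u,\dots,u^p)^\top$, $\varphi=f_X(0)$ and $N=nh\varphi$. We normalize by $\sqrt N$, so our variances are $\varphi$ times those under the normalization of MSY. Transposes are also used in Hilbert spaces, and operators carry the operator norm. Function classes are taken to be pointwise measurable.

## 2 Covariate adjustment framework

We use a kernel $K$ for the outcome and a kernel $\rho$ for the covariates. The leading choices are $\rho=K$ and the *uniform* kernel $\rho(u)=1(|u|\le1)$.

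**Assumption 1.** (i) Near zero, $X$ has a density $f_X$ that is continuous at zero, and $\varphi>0$. (ii) $K$ and $\rho$ are symmetric, upper semicontinuous and zero outside $[-1,1]$, with $0\le K\le\rho\le1$ and $\int K>0$.

### 2.1 Balancing weights

Let $B=b(Z)$, where $b$ maps into a separable Hilbert space $\mathbb H$. MSY balance $b(z)=z$. Our other main example is the Gaussian feature map, for which $b(z)^\top b(z')=\exp(-\|z-z'\|^2)$. Its functions $\gamma^\top b$ are dense in $L^2$ of every distribution on $\mathbb R^{d_z}$ (Steinwart and Christmann, 2008, Theorem 4.63).

Let $r\in\{0,\dots,p\}$ be the number of derivatives of $\mu_B$ assumed continuous at the cutoff. Define three spaces of functions on $[-1,1]$:

- $\mathcal P$ contains the functions that are polynomials of degree at most $p$ on each side.
- $\mathcal S\subset\mathcal P$ contains those whose coefficients of $u^0,\dots,u^r$ agree on the two sides.
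- $\mathcal A$ is the orthogonal complement of $\mathcal S$ in $\mathcal W=\mathcal P+(K/\rho)\mathcal P$, taken in $L^2(\rho\,du)$, with $0/0=0$.

Let $a=(a_1,\dots,a_L)^\top$ be a basis of $\mathcal A$, set to zero outside $[-1,1]$. Regress $B_i$ on a basis of $\mathcal S$ evaluated at $u_i$, with weights $\rho_i=\rho(u_i)$. Call the residuals $\widehat\xi_i$, and put $V_i=a(u_i)\otimes\widehat\xi_i\in\mathbb H^L$. For a penalty $\kappa$, we minimize
$$\sum_i\rho_i(w_i-1)^2+\frac1\kappa\Big\|\sum_iw_i\rho_iV_i\Big\|^2 .$$
The first-order conditions are solved by
$$\widehat w_i=1-V_i^\top\Big(\sum_j\rho_jV_jV_j^\top+\kappa I\Big)^{-1}\sum_j\rho_jV_j. \tag{1}$$
The weights depend on the features only through the products $b(Z_i)^\top b(Z_j)$, so computing them requires one finite linear system.

### 2.2 The proposed estimator

Let $l_t$, $t\in\mathcal T$, be convex losses with left derivatives $\psi_t$. Let $\theta_t(x)$ solve $\mathrm E[\psi_t(Y-\theta_t(x))\mid X=x]=0$. The mean corresponds to $\psi(y)=y$, and the $\tau$-th quantile to $\psi_\tau(y)=\tau-1(y\le0)$. Write $\psi_{t,v}=\psi_t(Y-\theta_t(X)-v)$.

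**Assumption 2.** The following hold uniformly in $t,t'$ as $x\to0_s$ and $v\to0$.

(i) $\theta_t(x)=\sum_{j=0}^{p+1}\theta_{s,j}(t)x^j+o(|x|^{p+1})$, with bounded coefficients.

(ii) $\mathrm E[\psi_{t,v}\mid X=x]=-v\{\varphi_s(t)+o(1)\}$ and $\mathrm E[(\psi_{t,v}-\psi_{t,0})^2\mid X=x]\to0$, where $\varphi_s(\cdot)$ is bounded away from zero and infinity.

(iii) The classes $\{\psi_{t,0}\}$ and $\{\psi_t(Y-\pi(X))\}$, with $\pi$ ranging over polynomials of degree at most $p$, are VC-subgraph. For some $\delta\in(0,2]$ and every $C$, $\sup_{t,|c|\le C}|\psi_t(Y-c)|$ has a bounded conditional moment of order $2+\delta$ near the cutoff.

(iv) With $\varepsilon_t=\psi_{t,0}/\varphi_s(t)$, the moments $\mu_{\varepsilon_t\varepsilon_{t'}}(x)$ converge.

The estimands are $\vartheta_\nu(t)=\theta_{+,\nu}(t)-\theta_{-,\nu}(t)$ for $0\le\nu\le p$. Thus $\nu=0$ gives jumps, and $\nu=1$ gives kinks and treatment effect derivatives. We estimate them by
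$$\widehat\beta_s(t)\in\arg\min_\beta\sum_{i\text{ on side }s}\widehat w_iK(u_i)\,l_t(Y_i-\mathbf u_i^\top\beta),\qquad \widehat\vartheta_\nu(t)=\frac{\widehat\beta_{+,\nu}(t)-\widehat\beta_{-,\nu}(t)}{h^\nu},$$
where coordinates are numbered from zero.

Let $\xi=B-\mu_B(X)$ and $|\gamma|_s^2=\mathrm{Var}_s[\gamma^\top B]$.

**Assumption 3.** (i) $\mathrm E[\|B\|^{2+\delta}\mid X=x]$ is bounded near zero. As $x\to0_s$, $\mu_{\xi\xi^\top}(x)$ and $\mu_{\varepsilon_t\xi}(x)$ converge in norm, uniformly in $t$. (ii) There are $b_{s,j}\in\mathbb H$, with $b_{+,j}=b_{-,j}$ for $j\le r$, such that, uniformly in $\gamma\in\mathbb H$,
$$\Big|\gamma^\top\Big(\mu_B(x)-\sum_{j=0}^{p+1}b_{s,j}x^j\Big)\Big|\le o(|x|^{p+1})\,|\gamma|_s,\qquad|\gamma^\top b_{s,p+1}|\le C|\gamma|_s .$$

Define the null sequence
$$\eta_n=N^{-\delta/(2+\delta)}+\sup_{0<|x|\le h}\Big\{|f_X(x)-\varphi|+\|\mu_{\xi\xi^\top}(x)-\mu_{\xi\xi^\top,s}\|+\sup_t\|\mu_{\varepsilon_t\xi}(x)-\mu_{\varepsilon_t\xi,s}\|\Big\}.$$

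**Assumption 4.** $nh\to\infty$, $nh^{2p+3}=O(1)$ and $\lambda=\kappa/N\to0$. Either (a) $\eta_n=o(\lambda^2)$, or (b) $\mathbb H$ is finite dimensional and both matrices $\mathrm{Var}_s[B]$ are positive definite. In case (b), $\kappa=0$ is allowed.

**Remark 1.** Take $b(z)=z$ and $\kappa=0$, and rescale $K$ to be at most one. The hypotheses of MSY's Theorems 1 and 2 then imply Assumptions 1–4 with $r=0$, for the mean and for a compact range of quantiles. Those of their Theorem 5 imply them for the mean with $r=1$. Their additional conditions $\log n/\sqrt{nh}\to0$ and $nh^3\to\infty$ are not needed.

**Remark 2.** Consider Gaussian features, with the mean or quantile loss. Suppose the likelihood ratio of $Z\mid X=x$ to $Z\mid X=0$ has one-sided Taylor expansions of order $p+1$ in $L^2$ that agree up to order $r$. Then Assumption 3(ii) follows from the Cauchy–Schwarz inequality. This is distributional smoothness of the kind NOR use, and it is stronger than balance in means. Suppose also that $f_X$ and the conditional law of $(Y,Z)$, the latter in total variation, approach their one-sided limits at some Hölder rate. For polynomial bandwidths, $\eta_n$ is then polynomially small, and $\kappa=nh/\log n$ satisfies Assumption 4. No smoothness in $z$ is required.

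## 3 Nonlinear estimands in levels and derivatives

Let $\mathbb L_s$ be the completion, under $\mathrm{Cov}_s$, of the span of the variables $\varepsilon_t$ and $\gamma^\top\xi$. Influence functions are maps $u\mapsto f(u)\in\mathbb L_s$, with inner products
$$\langle f,g\rangle=\int\mathrm{Cov}_s[f(u),g(u)]\,du,\qquad\langle f,g\rangle_\rho=\langle\rho f,g\rangle .$$
Let $k_{\nu,s}\in K\mathcal P$ be the equivalent kernel: for every $\pi\in\mathcal P$, $\int k_{\nu,s}\pi$ is the coefficient of $u^\nu$ in $\pi$ on side $s$. Put $k_\nu=k_{\nu,+}-k_{\nu,-}$.

### 3.1 Existing approaches

The unadjusted estimator has influence function $f_{\nu,t}=k_\nu\varepsilon_t$. The adjusted estimators of CCFT, NOR and MSY have influence functions
$$k_\nu\{\varepsilon_t-\ell_t(Z)\}\qquad\text{or}\qquad k_1(\varepsilon-\gamma^\top\xi)-k_0\,\gamma_\dagger^\top\xi . \tag{2}$$
The centered function $\ell_t$ is linear in CCFT and in Theorems 1 and 2 of MSY. It is unrestricted in NOR, who study means. The second form, with $b(z)=z$, belongs to the kink estimator of MSY.

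### 3.2 Reweighting approach

Let $\mathcal M$ be the closed span of $\{\alpha(u)\gamma^\top\xi:\alpha\in\mathcal A,\ \gamma\in\mathbb H\}$, and let $\Pi$ be the projection on $\mathcal M$ under $\langle\cdot,\cdot\rangle_\rho$. Let $D_s$ be the continuous linear extension of $\gamma^\top\xi\mapsto\gamma^\top b_{s,p+1}$. Define
$$\chi_{\nu,t}=\Pi(f_{\nu,t}/\rho),\qquad f^\circ_{\nu,t}=f_{\nu,t}-\rho\chi_{\nu,t},$$
$$\mathscr B_\nu(t)=\int u^{p+1}\big\{k_\nu(u)\theta_{s,p+1}(t)-\rho(u)D_s\chi_{\nu,t}(u)\big\}\,du,$$
$$\mathbb Z_n(\nu,t)=\sqrt N\big\{h^\nu\big(\widehat\vartheta_\nu(t)-\vartheta_\nu(t)\big)-h^{p+1}\mathscr B_\nu(t)\big\}.$$
Our main result describes all the reweighted estimators at once. Let $\mathcal I=\{0,\dots,p\}\times\mathcal T$.

**Theorem 1.** *Let Assumptions 1–4 hold.*

*(i) $\max_i|\widehat w_i-1|\to_p0$, so the weights are positive with probability tending to one.*

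*(ii) $\mathbb Z_n\rightsquigarrow\mathbb Z$ in $\ell^\infty(\mathcal I)$, where $\mathbb Z$ is a tight centered Gaussian process with covariance $\langle f^\circ_{\nu,t},f^\circ_{\nu',t'}\rangle$.*

*(iii) Let $\rho$ be uniform. For any influence functions $\phi_{\nu,t}\in f_{\nu,t}+\mathcal M$, the covariance $\langle\phi_{\nu,t},\phi_{\nu',t'}\rangle$ exceeds that of $\mathbb Z$ by the positive semidefinite kernel $\langle\phi_{\nu,t}-f^\circ_{\nu,t},\,\phi_{\nu',t'}-f^\circ_{\nu',t'}\rangle$. This covers (2) whenever $\nu\le r$ and the adjustment functions lie in the closed span of the features.*

The next result makes the gain explicit. Suppose that $\mathrm{Var}_+[B]=\mathrm{Var}_-[B]$, so that the closure $\mathcal H$ of $\{\gamma^\top\xi\}$ is the same on both sides. Let $m_{s,t}$ be the projection of $\varepsilon_t$ on $\mathcal H$ on side $s$, and let $\zeta_{s,t}=\varepsilon_t-m_{s,t}$. Let $\tilde k_{\nu,s}\in\rho\mathcal S$ satisfy $\int\tilde k_{\nu,s}\pi=\int k_{\nu,s}\pi$ for all $\pi\in\mathcal S$. For $\nu\le r$ it does not depend on $s$. Put $c_\nu=\int k_{\nu,+}^2$ and $\tilde c_\nu=\int\tilde k_{\nu,+}^2$.

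**Corollary 1.** *Let Assumptions 1–4 hold.*

*(i) With $b(z)=z$, $\rho=K$ and $r=\nu=0$, the bias and covariance for quantiles are those of MSY's Theorem 2.*

*(ii) If $\mathrm{Var}_+[B]=\mathrm{Var}_-[B]$, then*
$$f^\circ_{\nu,t}=k_\nu\zeta_{s,t}+\tilde k_{\nu,+}m_{+,t}-\tilde k_{\nu,-}m_{-,t}. \tag{3}$$
*For $\nu\le r$, the asymptotic variance is*
$$c_\nu\sum_s\mathrm{Var}_s[\zeta_{s,t}]+\tilde c_\nu\,\mathrm{Var}[m_{+,t}-m_{-,t}]. \tag{4}$$
*For $\ell_t\in\mathcal H$, the variance of the first form in (2) equals (4) plus*
$$2c_\nu\mathrm{Var}\Big[\frac{m_{+,t}+m_{-,t}}2-\ell_t\Big]+\Big(\frac{c_\nu}2-\tilde c_\nu\Big)\mathrm{Var}[m_{+,t}-m_{-,t}]. \tag{5}$$

*(iii) If $\rho$ is uniform and $K$ is continuous on $\mathbb R$, then $\tilde c_0<c_0/2$.*

The first term of (5) is the loss from an imperfect adjustment function. NOR remove it for the mean by fitting the outcome. With Gaussian features, the weights (1) remove it for every $t$ without using the outcome. The second term reflects effect heterogeneity, and no choice of $\ell_t$ changes it.

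These comparisons hold the bandwidth fixed, as in MSY. The smoothing biases of the estimators generally differ, and Section 4.2 takes this into account.

### 3.3 Inference with covariate adjustment

Retain each observation independently with probability $1/2$. Let $\widehat\vartheta^*_\nu(t)$ be computed from the retained observations, with the same $h$ and with penalty $\kappa/2$.

**Theorem 2.** *Under Assumptions 1–4, conditionally on the data, $\sqrt Nh^\nu\big(\widehat\vartheta^*_\nu(t)-\widehat\vartheta_\nu(t)\big)$ converges weakly in probability to $\mathbb Z$ in $\ell^\infty(\mathcal I)$.*

If $nh^{2p+3}\to0$ and $\mathbb Z$ is nondegenerate, quantiles of the supremum of this process therefore give valid uniform confidence bands.

## 4 Efficiency bounds

**Assumption 5.** (i) Given $X=x$ near zero, $(Y,Z)$ has a density $\mathsf p_x$ with respect to a $\sigma$-finite measure. It is continuous in $x$ on each side and converges pointwise, as $x\to0_s$, to the density $\mathsf p_s$ of a law $P_s$. (ii) $P_+$ and $P_-$ have the same covariate marginal $P_Z$, and the functions $c+\gamma^\top b$ are dense in $L^2(P_Z)$. (iii) $nh^{2p+3}\to0$.

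Write $\mathrm E_s$ for expectation under $P_s$. Now $m_{s,t}=\mathrm E_s[\varepsilon_t\mid Z]$, and $\langle\cdot,\cdot\rangle$ extends to maps with values in $L^2(P_s)$.

We consider local alternatives $P_{n,g}$ that keep the law of $X$ and have conditional densities
$$\mathsf p_x(y,z)+N^{-1/2}g(x/h,y,z)\,\mathsf p_s(y,z).$$
Let $\Omega_{s,j}$ be the set on which $\mathsf p_x\ge\mathsf p_s/2$ for all $x$ on side $s$ with $|x|\le1/j$. These sets increase to a set of $P_s$-probability one. The linear space $\mathcal G$ consists of the functions $g$ with two properties.

1. On each side, $g$ is a finite sum of products $\alpha(u)g_0(y,z)$. Here $\alpha$ is infinitely differentiable, has bounded support, and equals a polynomial of degree at most $p$ near zero. The function $g_0$ is bounded, has $P_s$-mean zero, and vanishes outside some $\Omega_{s,j}$.
2. Let $\pi_g$ be the piecewise polynomial in $u$ that equals $g$ near zero. The coefficients of $u^0,\dots,u^r$ in $\mathrm E_s[\pi_g(u)\mid Z]$ agree on the two sides.

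The first property makes $P_{n,g}$ a probability law for large $n$. The second preserves covariate balance exactly, up to order $r$.

### 4.1 A convolution theorem

Let $\mathcal G_0$ contain the $g\in\mathcal G$ with $\mathrm E_s[g-\pi_g\mid Z]=0$ on $[-1,1]$. Along these directions the covariate law moves by an element of $\mathcal S\otimes\mathcal H$, while the outcome law given the covariates may move freely. Under $P_{n,g}$, the limit of the unadjusted estimator shifts by $\langle f_{\nu,t},g\rangle$.

Call an estimator process $\tilde\vartheta$, indexed by a subset of $\mathcal I$, a *regular adjustment* if it shifts in the same way. That is, under $P_{n,g}$,
$$\sqrt Nh^\nu\big(\tilde\vartheta_\nu(t)-\vartheta_\nu(t)\big)-\langle f_{\nu,t},g\rangle$$
converges weakly in $\ell^\infty$ to a tight law that is the same for all $g\in\mathcal G_0$. The estimator may use the outcomes in any way.

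**Theorem 3.** *Let Assumptions 1–5 hold with uniform $\rho$. Then $\widehat\vartheta$ is a regular adjustment with limit $\mathbb Z$. The limit of every regular adjustment is distributed as $\mathbb Z+\mathbb W$, with $\mathbb W$ independent of $\mathbb Z$.*

By Anderson's lemma, no regular adjustment supports a narrower symmetric confidence band of a given shape for the quantile effect process.

### 4.2 Smoothing bias

We now drop regularity, so competitors may also use other kernels, bandwidths and polynomial orders. Measure the Taylor remainder $R_g=g-\pi_g$ by
$$J(g)^2=\int_{-1}^1\Big\{\omega_Y(u)\,\mathrm E_s\big[\mathrm{Var}_s[R_g(u)\mid Z]\big]+\omega_Z(u)\,\mathrm{Var}_s\big[\mathrm E_s[R_g(u)\mid Z]\big]\Big\}du,$$
where $\omega_Y=K/(1-K)$, $\omega_Z=\rho/(1-\rho)$ and $\infty\cdot0=0$.

A researcher can equally start from symmetric, upper semicontinuous $\omega_Y\le\omega_Z$ and set $K=\omega_Y/(1+\omega_Y)$ and $\rho=\omega_Z/(1+\omega_Z)$. For example, take both proportional to $|u|^{-2\sigma-1}$ on $[-1,1]$, with $p<\sigma<p+1$ and $h=n^{-1/(2\sigma+1)}$. Then $J(g)\le1$ bounds $\int_{-h}^h\|\mathrm{rem}(x)\|_2^2\,|x|^{-2\sigma-1}dx$ by a fixed constant, where $\mathrm{rem}(x)=N^{-1/2}R_g(x/h)$. This is an integrated version of the Taylor class of Sacks and Ylvisaker (1978).

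Consider any estimator for which $\sqrt Nh^\nu\big(\tilde\vartheta-\vartheta_\nu(t;P_{n,g})\big)$ has a limit law $\mathcal L_g$ under $P_{n,g}$ whenever $J(g)\le1$. Define
$$\mathrm{Risk}(\tilde\vartheta)=\sup_{J(g)\le1}\mathrm{variance}(\mathcal L_g)+\sup_{J(g)\le1}\mathrm{mean}(\mathcal L_g)^2,$$
with the value $\infty$ if a second moment is infinite. When the limiting variance does not depend on $g$, this is the worst-case asymptotic mean squared error.

**Theorem 4.** *Let Assumptions 1–5 hold. Let $(\nu,t)$ be any index for which $\nu=0$ or $l_t$ is the squared loss. Every such estimator satisfies*
$$\mathrm{Risk}(\tilde\vartheta)\ge\mathscr R_\nu(t):=\int\Big\{\frac{k_\nu^2}{K}\mathrm{Var}_s[\zeta_{s,t}]+\frac1\rho\mathrm{Var}\big[\tilde k_{\nu,+}m_{+,t}-\tilde k_{\nu,-}m_{-,t}\big]\Big\}du .$$
*The weights (1) give $\mathrm{Risk}(\widehat\vartheta_\nu(t))=\mathscr R_\nu(t)$ for all these indices simultaneously. Moreover, suppose an estimator has influence function $\phi$, in the sense that $\mathcal L_g=\mathrm N\big(\langle\phi,g\rangle-\langle f_{\nu,t},\pi_g\rangle,\|\phi\|^2\big)$. Then it attains the bound only if $\phi=f^\circ_{\nu,t}$.*

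Over these classes, therefore, nothing is lost by fixing the weights and the bandwidth before choosing the outcome or the estimand.

## 5 Numerical illustration

Table 1 reports the coefficient of $\mathrm{Var}[m_+-m_-]$ in the asymptotic variance for the triangular kernel. The entries for MSY take $m_\pm$ to be linear, which is their most favorable case. The coefficient $c_\nu$ of the residual variance is common to all rows. It equals $4.8$ for the level and $274.3$ for the slope.

**Table 1.** Coefficient of the heterogeneity term.

| Method | Level ($p=1$, $\nu=0$) | Slope ($p=2$, $\nu=1$) |
|---|---|---|
| Best regression adjustment | 2.4 | 137.1 |
| MSY | 2.4 | 33 |
| Weights (1), uniform $\rho$, $r=\nu$ (MSY's balance conditions) | 2 | 24 |
| Weights (1), $\rho=K$, $r=p$ | 2/3 | 2.4 |
| Weights (1), uniform $\rho$, $r=p$ | 1/2 | 1.5 |

The slope column matters for treatment effect derivatives. In a kink design with $P_+=P_-$, the heterogeneity term vanishes, and the gain comes from the first term of (5).

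Next consider the median effect in DGP I of MSY, with $p=1$. There $(Y,Z)$ is Gaussian on each side, with outcome variances $v_-=1$ and $v_+=11.8$, and correlations $\varrho_-=0.3$ and $\varrho_+=3.3/\sqrt{11.8}$. The Gaussian orthant formula gives $\mathrm{Cov}[m_s,m_{s'}]=\sqrt{v_sv_{s'}}\arcsin(\varrho_s\varrho_{s'})$.

In units of $c_0$, the asymptotic variance is $20.1$ without covariates and $13.6$ for MSY. Our weights with Gaussian features, uniform $\rho$ and $r=0$ give $11.1$. If the covariate's two slopes are set equal, as in their kink design, then $r=1$ is valid, and $\rho=K$ gives $7.8$.

## 6 Conclusion

One set of outcome-free weights gives a Gaussian limit for level and derivative estimands across convex losses, with a covariance that improves on existing reweighting and regression adjustments. With complete features, the weights attain the bounds of Theorems 3 and 4.

These bounds are local. Theorem 4 concerns the stated ellipsoids and risk, and it does not cover derivatives of quantiles, although Theorems 1–3 do. We have not treated data-driven or quantile-dependent bandwidths.

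## References

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Bücher, A. and I. Kojadinovic (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* 32.

Calonico, S., M. D. Cattaneo, M. H. Farrell and R. Titiunik (2019). Regression discontinuity designs using covariates. *Rev. Econ. Stat.* 101.

Chan, K. C. G., S. C. P. Yam and Z. Zhang (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *JRSS B* 78.

Chernozhukov, V., D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Frölich, M. and M. Huber (2019). Including covariates in the regression discontinuity design. *J. Bus. Econ. Stat.* 37.

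Irish, K., J. Zubizarreta and A. Luedtke (2026). Simple covariate adjustment for many estimands using stable balancing weights. arXiv:2609.01638.

Li, K.-C. (1982). Minimaxity of the method of regularization on stochastic processes. *Ann. Statist.* 10.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23.

Ma, J., Y. Sasaki and Z. Yu (2026). Generic covariate adjustment for regression discontinuity designs. arXiv:2609.29249.

Ma, J. and Z. Yu (2020). Empirical likelihood covariate adjustment for regression discontinuity designs. arXiv:2008.09263.

Noack, C., T. Olma and C. Rothe (2026). Flexible covariate adjustments in regression discontinuity designs. arXiv:2107.07942, version of July 2026.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7.

Sacks, J. and D. Ylvisaker (1978). Linear estimation for approximately linear models. *Ann. Statist.* 6.

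Steinwart, I. and A. Christmann (2008). *Support Vector Machines*. Springer.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Wong, R. K. W. and K. C. G. Chan (2018). Kernel-based covariate functional balancing for observational studies. *Biometrika* 105.

Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA* 110.

# Supplement

We write $\lesssim$ for inequality up to a constant free of $n$ and $t$, and VW for van der Vaart and Wellner (1996). A class with envelope $F$ is *VC-type* if its $L^2(Q)$ covering numbers at radius $\epsilon\|F\|_{Q,2}$ are at most $(A/\epsilon)^{A'}$ for all $Q$. VC-subgraph classes are VC-type (VW, Theorem 2.6.7). The property survives sums, absolute values, and multiplication by a fixed function or by bounded constants.

## S.1 Proof of Theorem 1

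**Lemma S.1.** *Let $\mathcal E_n$ be VC-type with constants free of $n$. Let its envelope be $F\,1(|X|\le h)$, where $F\ge1$ has a bounded conditional moment of order $2+\delta$. Put $q=1+\delta/2$.*

*(i) If $H$ takes values in a separable Hilbert space and $\mathrm E[(F\|H\|)^q\mid X]\le C$ for $|X|\le h$, then*
$$\mathrm E\sup_{e\in\mathcal E_n}\Big\|N^{-1}\sum_i(e_iH_i-\mathrm E[eH])\Big\|\lesssim N^{-\delta/(2+\delta)}.$$

*(ii) If $\sup_e\mathrm E[e^2]=o(h)$, then $\sup_e|N^{-1/2}\sum_i(e_i-\mathrm Ee)|=o_p(1)$.*

**Proof.** (i) Symmetrize with Rademacher signs and condition on the data. By the Khintchine–Kahane inequality, the norm of an increment of the signed sum is sub-Gaussian with scale $\{\sum_i\|H_i\|^2(e_i-e_i')^2\}^{1/2}$. This is an $L^2$ distance for a finite measure. Dudley's inequality therefore bounds the conditional expected supremum by a multiple of
$$\Big\{\sum_{|X_i|\le h}F_i^2\|H_i\|^2\Big\}^{1/2}\le\Big\{\sum_{|X_i|\le h}(F_i\|H_i\|)^q\Big\}^{1/q}.$$
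By Jensen's inequality, the right side has expectation $O(N^{1/q})$.

(ii) Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) states that, for a VC-type class with envelope $G$ and $\sup_e\|e\|_2\le\epsilon\|G\|_2$, $\epsilon\le1$,
$$\mathrm E\sup_e\Big|\sum_i(e_i-\mathrm Ee)\Big|\lesssim\epsilon\|G\|_2\sqrt{n\log(A/\epsilon)}+\|\max_iG_i\|_2\log(A/\epsilon).$$
Here $\|G\|_2^2\asymp h$ and $\|\max_iG_i\|_2\lesssim N^{1/(2+\delta)}$. Take an admissible $\epsilon=\epsilon_n\to0$ with $\epsilon_n\ge1/N$. ∎

Fix $k\in K\mathcal P$ and put $\chi_t=\Pi(k\varepsilon_t/\rho)$. For $\gamma\in\mathbb H^L$, let $T\gamma=\gamma^\top(a\otimes\xi)$. The range of $T$ is dense in $\mathcal M$. With adjoints taken under $\langle\cdot,\cdot\rangle_\rho$, define
$$\Sigma=T^*T=\int\rho\,aa^\top\otimes\mu_{\xi\xi^\top,s}\,du,\qquad\Gamma_t=T^*(k\varepsilon_t/\rho)=\int k\,a\otimes\mu_{\varepsilon_t\xi,s}\,du,$$
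and $\gamma_t=(\Sigma+\lambda)^{-1}\Gamma_t$. Let $\bar\lambda=\lambda$ under Assumption 4(a). Under 4(b), let it be the smallest eigenvalue of $\Sigma$, which is positive. In both cases $\Sigma+\lambda\ge\bar\lambda$, $\bar\lambda=O(1)$ and $\eta_n=o(\bar\lambda^2)$.

Let $d(t,t')^2=\sum_s\mathrm{Var}_s[\varepsilon_t-\varepsilon_{t'}]$. A finite set that is separated under $\mathrm{Var}_s$ is also separated under the conditional law at some small $x$. Since $\{\varepsilon_t\}$ is VC-type, $(\mathcal T,d)$ has polynomial covering numbers.

By the spectral theorem, $T(\Sigma+\lambda)^{-1}T^*$ is a positive contraction that converges strongly to $\Pi$. The convergence is uniform on totally bounded sets. Hence
$$\gamma_t^\top(\Sigma+\lambda)\gamma_t\lesssim1,\qquad(\gamma_t-\gamma_{t'})^\top(\Sigma+\lambda)(\gamma_t-\gamma_{t'})\lesssim d(t,t')^2,\qquad\sup_t\|T\gamma_t-\chi_t\|_\rho\to0. \tag{S.1}$$
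In particular, $\|\gamma_t\|\lesssim\bar\lambda^{-1/2}$. Put $V_i^0=a(u_i)\otimes\xi_i$ and $\phi_{t,i}=k(u_i)\varepsilon_{t,i}-\rho_i\gamma_t^\top V_i^0$.

**Lemma S.2.** *We have $\max_i|\widehat w_i-1|=o_p(1)$ and, uniformly in $t$,*
$$\frac1{\sqrt N}\sum_i\widehat w_ik(u_i)\varepsilon_{t,i}=\frac1{\sqrt N}\sum_i\phi_{t,i}-\sqrt Nh^{p+1}\int u^{p+1}\rho\,D_s\chi_t\,du+o_p(1).$$

**Proof.** For bounded $\alpha$ supported in $[-1,1]$, Chebyshev's inequality gives
$$N^{-1}\sum_i\alpha(u_i)=\int\alpha+O_p(\eta_n). \tag{S.2}$$
In the window $|u_i|\le1$, write $B_i=\sum_{j\le p}b_{s,j}X_i^j+R_i+\xi_i$, where $\|R_i\|\lesssim h^{p+1}\lesssim N^{-1/2}$. The regression on $\mathcal S$ reproduces the first term exactly. The regression coefficients of $R_i+\xi_i$ are $O_p(N^{-1/2})$. Thus $\max_{|u_i|\le1}\|\widehat\xi_i-\xi_i\|=O_p(N^{-1/2})$. Since $\mathcal A\perp\mathcal S$, (S.2) also gives
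$$S_n:=\frac1{\sqrt N}\sum_i\rho_iV_i=\frac1{\sqrt N}\sum_i\rho_i\,a(u_i)\otimes(\xi_i+R_i)+O_p(\eta_n)=O_p(1). \tag{S.3}$$

Let $\widehat\Sigma=N^{-1}\sum_i\rho_iV_iV_i^\top$ and $\widehat\Gamma_t=N^{-1}\sum_ik(u_i)\varepsilon_{t,i}V_i$. Define $\widehat\Sigma^0$ and $\widehat\Gamma_t^0$ with $V_i^0$ in place of $V_i$. Apply Lemma S.1(i) with $H=\rho V^0V^{0\top}$ in the Hilbert–Schmidt space and $e=1(|X|\le h)$. Apply it again with $H=kV^0$ and $e=\varepsilon_t1(|X|\le h)$. By the definition of $\eta_n$,
$$\mathrm E\|\widehat\Sigma^0-\Sigma\|+\mathrm E\sup_t\|\widehat\Gamma_t^0-\Gamma_t\|\lesssim\eta_n. \tag{S.4}$$
Replacing $V_i^0$ by $V_i$ changes these averages by $O_p(N^{-1/2})=O_p(\eta_n)$. So $\|(\widehat\Sigma+\lambda)^{-1}\|\le2/\bar\lambda$ with probability tending to one.

By (1), $\widehat w_i-1=-N^{-1/2}V_i^\top(\widehat\Sigma+\lambda)^{-1}S_n$. Since $\max_i\|V_i\|=O_p(N^{1/(2+\delta)})$, we get $\max_i|\widehat w_i-1|=O_p(\eta_n^{1/2}/\bar\lambda)=o_p(1)$.

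The left side in the lemma equals $N^{-1/2}\sum_ik(u_i)\varepsilon_{t,i}-\widehat\gamma_t^\top S_n$, where $\widehat\gamma_t=(\widehat\Sigma+\lambda)^{-1}\widehat\Gamma_t$. Uniformly in $t$,
$$\widehat\gamma_t-\gamma_t=(\widehat\Sigma+\lambda)^{-1}\{\widehat\Gamma_t-\Gamma_t-(\widehat\Sigma-\Sigma)\gamma_t\}=O_p(\eta_n\bar\lambda^{-3/2})=o_p(1).$$
Also $\eta_n\|\gamma_t\|\to0$. By (S.3), it remains to evaluate $N^{-1/2}\sum_i\rho_i\gamma_t^\top(a(u_i)\otimes R_i)$.

Choose an $L^2(\rho\,du)$-orthonormal basis $\{\alpha_j\}$ of $\mathcal W$ in which each $\alpha_j$ is supported on one side $s_j$. Expanding $a$ in this basis gives $T\gamma_t=\sum_j\alpha_j\gamma_{t,j}^\top\xi$, with $\sum_j|\gamma_{t,j}|_{s_j}^2=\|T\gamma_t\|_\rho^2\lesssim1$. On side $s_j$, Assumption 3(ii) gives, uniformly,
$$\gamma_{t,j}^\top R_i=h^{p+1}\{u_i^{p+1}\gamma_{t,j}^\top b_{s_j,p+1}+o(1)\},\qquad|\gamma_{t,j}^\top b_{s_j,p+1}|\lesssim1.$$
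By (S.2), the remaining term is $\sqrt Nh^{p+1}\int u^{p+1}\rho\,D_s(T\gamma_t)\,du+o_p(1)$. By (S.1) and the continuity of $D_s$, we may replace $T\gamma_t$ by $\chi_t$. ∎

**Lemma S.3.** *The process $N^{-1/2}\sum_i\phi_{t,i}$ converges weakly in $\ell^\infty(\mathcal T)$, jointly for finitely many $k$. The limit is tight and centered Gaussian, and its covariances are the inner products of the functions $k\varepsilon_t-\rho\chi_t$.*

**Proof.** The summands are i.i.d. and centered. A change of variables gives
$$\frac nN\mathrm E[\phi_t\phi_{t'}]=\langle k\varepsilon_t-\rho T\gamma_t,\ k\varepsilon_{t'}-\rho T\gamma_{t'}\rangle+o(1)+O(\eta_n/\bar\lambda),$$
and likewise for two different $k$. By (S.1), this has the stated limit. Lyapunov's condition holds because
$$nN^{-1-\delta/2}\,\mathrm E|\phi_t|^{2+\delta}\lesssim N^{-\delta/2}\bar\lambda^{-1-\delta/2}\le(\eta_n/\bar\lambda)^{1+\delta/2}\to0.$$

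It remains to prove asymptotic equicontinuity under $d$. For the term $k\varepsilon_t$, apply Lemma S.1(ii) to $\{k(\varepsilon_t-\varepsilon_{t'}):d(t,t')\le\epsilon_n\}$, for any $\epsilon_n\to0$. Its variance condition follows from Assumption 2(iv).

For the other term, symmetrize and condition on the data. Since $\rho^2\le\rho$, the increments are sub-Gaussian with squared scale at most
$$(\gamma_t-\gamma_{t'})^\top\widehat\Sigma^0(\gamma_t-\gamma_{t'})\lesssim\big(1+\|\widehat\Sigma^0-\Sigma\|/\bar\lambda\big)\,d(t,t')^2,$$
by (S.1). The random factor has bounded expectation by (S.4). Dudley's inequality (VW, Corollary 2.2.8) bounds the expected oscillation over $d(t,t')\le\epsilon$ by a multiple of $\int_0^\epsilon\sqrt{\log(C/z)}\,dz$. This tends to zero with $\epsilon$. ∎

Fix a side $s$, and let $K_s$ be $K$ restricted to that side. Put $\Lambda_s=\int K_s\mathbf u\mathbf u^\top du$, $\beta_s(t)=(h^j\theta_{s,j}(t))_{j\le p}$ and
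$$\Delta_n(t)=\Lambda_s^{-1}\Big\{\frac1{\sqrt N}\sum_i\widehat w_iK_s(u_i)\mathbf u_i\varepsilon_{t,i}+\sqrt Nh^{p+1}\theta_{s,p+1}(t)\int K_s\mathbf u\,u^{p+1}du\Big\}.$$

**Lemma S.4.** *Uniformly in $t$, $\sqrt N\big(\widehat\beta_s(t)-\beta_s(t)\big)=\Delta_n(t)+o_p(1)$.*

**Proof.** We use the convexity method of Pollard (1991). All bounds are uniform in $t$ and in $\Delta$ within a fixed ball. For $x=hu$ in the window on side $s$, let
$$v(x)=\mathbf u^\top\big(\beta_s(t)+N^{-1/2}\Delta\big)-\theta_t(x)=N^{-1/2}\mathbf u^\top\Delta-h^{p+1}\{\theta_{s,p+1}(t)u^{p+1}+o(1)\}.$$
Thus $v(x)=O(N^{-1/2})$. Put $e=\psi_{t,v(X)}-\psi_{t,0}$. Assumption 2(ii) gives $\mathrm E[e\mid X]=-v(X)\{\varphi_s(t)+o(1)\}$ and $\mathrm E[e^2\mid X]=o(1)$. Because $\psi_t$ is monotone, $e$ has one sign given $X$. Hence $\mathrm E[|e|\mid X]=O(N^{-1/2})$.

By Assumption 2(iii), Lemma S.1(ii) applies to the classes $\{K_s|e|\}$ and $\{K_su^je\}$. The first gives $N^{-1/2}\sum_iK_s(u_i)|e_i|=O_p(1)$. By Lemma S.2, replacing $\widehat w_i$ by one in $N^{-1/2}\sum_i\widehat w_iK_s(u_i)\mathbf u_ie_i$ therefore costs $o_p(1)$. The second lets us replace the resulting sum by its expectation. It follows that
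$$\frac1{\sqrt N}\sum_i\widehat w_iK_s(u_i)\mathbf u_i\,\psi_t\big(Y_i-\mathbf u_i^\top(\beta_s(t)+N^{-1/2}\Delta)\big)=\varphi_s(t)\Lambda_s\{\Delta_n(t)-\Delta\}+o_p(1).$$

Let $Q_{n,t}(\Delta)$ be the objective function at $\beta_s(t)+N^{-1/2}\Delta$. Lemmas S.2 and S.3 give $\sup_t\|\Delta_n(t)\|=O_p(1)$. Integrating the last display along segments yields, uniformly over $\|\Delta'\|\le1$,
$$Q_{n,t}(\Delta_n(t)+\Delta')-Q_{n,t}(\Delta_n(t))=\tfrac12\varphi_s(t)\Delta'^\top\Lambda_s\Delta'+o_p(1).$$
Fix $\epsilon\in(0,1)$. With probability tending to one, this is positive for all $t$ and all $\|\Delta'\|=\epsilon$, and all weights are positive. Each $Q_{n,t}$ is then convex, so its minimizers exist and lie within $\epsilon$ of $\Delta_n(t)$. ∎

**Proof of Theorem 1.** Part (i) is in Lemma S.2. The $\nu$-th coordinate of $\Lambda_s^{-1}K_s\mathbf u$ is $k_{\nu,s}$. Lemma S.4 on both sides, followed by Lemma S.2 with $k=k_\nu$, gives
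$$\mathbb Z_n(\nu,t)=N^{-1/2}\sum_i\phi_{t,i}+o_p(1) \tag{S.5}$$
uniformly on $\mathcal I$. Lemma S.3 then proves (ii).

For uniform $\rho$, each $f^\circ_{\nu,t}$ is orthogonal to $\mathcal M$, while $\phi_{\nu,t}-f^\circ_{\nu,t}\in\mathcal M$. This gives the decomposition in (iii). Finally, $k_\nu\in\mathcal W$, and $\int k_\nu\pi=0$ for $\pi\in\mathcal S$ and $\nu\le r$. So $k_\nu\in\mathcal A$, and the functions (2) lie in $f_{\nu,t}+\mathcal M$. ∎

**Proof of Corollary 1.** (i) Here $\mathcal A$ is spanned by $k_0/K$. By the symmetry of $K$, $\rho\chi_{0,t}=k_0\gamma^\top\xi$ with $\gamma=(\sum_s\mathrm{Var}_s[Z])^{-1}\sum_s\mathrm{Cov}_s[Z,\varepsilon_t]$. This is the coefficient $\gamma(\tau)$ of MSY, and substitution gives their formulas.

(ii) Now $\mathcal M=\mathcal A\otimes\mathcal H$, and $f_{\nu,t}=k_\nu\zeta_{s,t}+k_{\nu,+}m_{+,t}-k_{\nu,-}m_{-,t}$. The first term is orthogonal to $\mathcal H$ at each $u$. The function $k_{\nu,s}/\rho$ lies in $\mathcal W=\mathcal S\oplus\mathcal A$, and its projection on $\mathcal S$ is $\tilde k_{\nu,s}/\rho$. This proves (3), and (4) follows. The first form in (2) equals
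$$k_\nu\zeta_{s,t}+k_\nu\Big(\frac{m_{+,t}+m_{-,t}}2-\ell_t\Big)+\frac{k_{\nu,+}+k_{\nu,-}}2\,(m_{+,t}-m_{-,t}).$$
The three terms are orthogonal because $\int k_{\nu,+}^2=\int k_{\nu,-}^2$. This gives (5).

(iii) The function $(k_{0,+}+k_{0,-})/2$ has squared norm $c_0/2$, and its projection on $\mathcal S$ is $\tilde k_{0,+}$. If $\tilde c_0=c_0/2$, then $k_{0,+}$ is the polynomial of degree at most $p$ that represents evaluation at zero in $L^2[0,1]$. By its Legendre expansion, that polynomial equals $\sum_{j\le p}(-1)^j(2j+1)\ne0$ at $u=1$. This contradicts $K(u)\to0$ as $u\to1$. ∎

## S.2 Proof of Theorem 2

Let $I_i$ indicate that observation $i$ is retained. Discarding an observation is equivalent to moving its score to a fixed point away from the cutoff. The modified sample is i.i.d. and satisfies Assumptions 1–4, with $f_X/2$ and $N/2$ in place of $f_X$ and $N$. The quantities $\lambda$, $\gamma_t$ and $\mathscr B_\nu(t)$ are unchanged. Applying (S.5) to both samples gives, uniformly on $\mathcal I$,
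$$\sqrt Nh^\nu\big(\widehat\vartheta_\nu^*(t)-\widehat\vartheta_\nu(t)\big)=N^{-1/2}\sum_i(2I_i-1)\phi_{t,i}+o_p(1).$$
The right side is asymptotically tight, by Lemma S.3 for each sample.

Take two independent replications. Their leading terms and that of (S.5) are mutually uncorrelated and have the same covariance. By the Lyapunov bound in Lemma S.3, the three processes converge jointly to independent copies of $\mathbb Z$. Lemma 3.1 of Bücher and Kojadinovic (2019) states that this joint convergence implies conditional weak convergence in probability, in the bounded Lipschitz metric. ∎

## S.3 Proof of Theorem 3

By Scheffé's lemma, the conditional laws converge to $P_s$ in total variation. The moment bounds give uniform integrability. Letting $x\to0_s$ in Assumption 2(ii) then shows that $c\mapsto\psi_t(Y-c)$ is continuous in $L^2(P_s)$ at $\theta_{s,0}(t)$, and that
$$\mathrm E_s\psi_t(Y-\theta_{s,0}(t)-v)=-v\{\varphi_s(t)+o(1)\}. \tag{S.6}$$
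For the same reasons, $\mathbb L_s$ embeds isometrically in $L^2(P_s)$, with $\varepsilon_t$ represented by $\psi_t(Y-\theta_{s,0}(t))/\varphi_s(t)$. The space $\mathcal H$ becomes the centered part of $L^2(P_Z)$, and (3) applies.

Since $f_{\nu,t}-f^\circ_{\nu,t}\in\rho\mathcal A\otimes\mathcal H$,
$$\langle f_{\nu,t},g\rangle=\langle f^\circ_{\nu,t},g\rangle\quad\text{whenever }\mathrm E_s[g\mid Z]\in\mathcal S\otimes\mathcal H\text{ on }[-1,1]. \tag{S.7}$$
This applies to every $\pi_g$ with $g\in\mathcal G$, and to every $g\in\mathcal G_0$.

**Lemma S.5.** *For $g\in\mathcal G$, the sample log likelihood ratio of $P_{n,g}$ to $P_{n,0}$ is $\Xi_n(g)-\|g\|^2/2+o_p(1)$. The variables $\Xi_n(g)$ are jointly asymptotically centered normal with covariances $\langle g,g'\rangle$. Under $P_{n,g}$, $\mathbb Z_n\rightsquigarrow\mathbb Z+\langle f^\circ_{\nu,t},g\rangle$.*

**Proof.** One observation has likelihood ratio $1+N^{-1/2}g_n$, where $g_n=g(X/h,Y,Z)\mathsf p_s/\mathsf p_X$. For large $n$, $g_n$ is centered, is bounded by $2\sup|g|$, and vanishes unless $|X|\lesssim h$. Dominated convergence gives $(n/N)\mathrm E[g_ng_n']\to\langle g,g'\rangle$. Expanding the logarithm proves the first two claims, with $\Xi_n(g)=N^{-1/2}\sum_ig_{n,i}$.

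Since $\mathrm E_sg(u)=0$, we have, for $k=k_\nu$,
$$\frac nN\mathrm E[\phi_tg_n]=\int\frac{f_X(hu)}\varphi\,\mathrm E_s\Big[\Big\{k_\nu(u)\frac{\psi_t(Y-\theta_t(hu))}{\varphi_s(t)}-\rho(u)\,T\gamma_t(u)\Big\}g(u)\Big]du\to\langle f^\circ_{\nu,t},g\rangle,$$
by $L^2$ continuity and (S.1). Joint normality follows as in Lemma S.3. Le Cam's third lemma (VW, Theorem 3.10.7) completes the proof. ∎

Fix $(\nu,t)$ and suppress it. By (3), $f^\circ=K\pi^Y+\rho\pi^Z$. Here $\pi^Y$ is a piecewise polynomial times $\zeta_s$, and $\pi^Z\in\mathcal S\otimes\mathcal H$ is a combination of $m_+$ and $m_-$. Extend both polynomially to all $u$. Define
$$\mathsf s=\|f^\circ\|,\qquad\mathsf b^2=\int\big\{K(1-K)\mathrm{Var}_s[\pi^Y]+\rho(1-\rho)\mathrm{Var}_s[\pi^Z]\big\}du.$$
Since $\pi^Y(u)\perp\pi^Z(u)$, we have $\mathscr R=\langle f^\circ,\pi^Y+\pi^Z\rangle=\mathsf s^2+\mathsf b^2$.

**Lemma S.6.** *There are $g_j\in\mathcal G$ with $\|g_j-f^\circ\|\to0$, $\langle f,\pi_{g_j}\rangle\to\mathscr R$ and $\limsup_jJ(g_j)\le\mathsf b$. If $\rho$ is uniform, then $g_j\in\mathcal G_0$.*

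**Proof.** Let $A_j=\{z:P_s(\Omega_{s,j}\mid Z=z)\ge1/2\text{ for both }s\}$. On side $s$, put
$$\iota_j=1_{A_j}1_{\Omega_{s,j}}/P_s(\Omega_{s,j}\mid Z).$$
Then $0\le\iota_j\le2$, $\mathrm E_s[\iota_j\mid Z]=1_{A_j}$, and $\iota_j\to1$ almost surely. Let $[\cdot]_j$ denote truncation at $\pm j$. For large $j$ and $m\in\{m_+,m_-\}$, define
$$\zeta_s^{(j)}=\big([\zeta_s]_j-\mathrm E_s[[\zeta_s]_j\iota_j\mid Z]\big)\iota_j,\qquad m^{(j)}=\big([m]_j-\mathrm E_s[[m]_j\mid A_j]\big)\iota_j .$$
These functions are bounded and centered, vanish outside $\Omega_{s,j}$, and converge in $L^2(P_s)$ to $\zeta_s$ and $m$. Moreover, $\mathrm E_s[\zeta_s^{(j)}\mid Z]=0$, and $\mathrm E_s[m^{(j)}\mid Z]$ does not depend on $s$. Substitute them into $\pi^Y$ and $\pi^Z$ to obtain $\pi_j^Y$ and $\pi_j^Z$.

Let $K_j$ be the mollification, at radius $1/j$, of $u\mapsto\sup_{|v-u|\le2/j}\max\{K(v),1(v=0)\}$. It is smooth, has uniformly bounded support, equals one near zero, and satisfies $K\le K_j\le1$. By upper semicontinuity, $K_j(u)\to K(u)$ for $u\ne0$. Define $\rho_j$ in the same way, and set
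$$g_j=K_j\pi_j^Y+\rho_j\pi_j^Z .$$
Then $g_j\in\mathcal G$, $\pi_{g_j}=\pi_j^Y+\pi_j^Z$ and $\|g_j-f^\circ\|\to0$. By (S.7), $\langle f,\pi_{g_j}\rangle=\langle f^\circ,\pi_{g_j}\rangle\to\mathscr R$.

The remainder is $R_{g_j}=-(1-K_j)\pi_j^Y-(1-\rho_j)\pi_j^Z$. We have $1-K_j\le1-K$ and $1-\rho_j\le1-\rho\le1-K$. So, in $L^2(P_s)$ and uniformly over $|u|\le1$,
$$\|\mathrm E_s[R_{g_j}\mid Z]\|_2\le(1-\rho)\{\|\pi^Z\|_2+o(1)\},\qquad\|R_{g_j}-\mathrm E_s[R_{g_j}\mid Z]\|_2\le(1-K)\{\|\pi^Y\|_2+o(1)\}.$$
Inserting these bounds in $J$ gives $\limsup_jJ(g_j)\le\mathsf b$. For uniform $\rho$, the first bound shows that $g_j\in\mathcal G_0$. ∎

**Proof of Theorem 3.** Under Assumption 5(iii), the bias term in $\mathbb Z_n$ vanishes. Lemma S.5 and (S.7) then show that $\widehat\vartheta$ is regular with limit $\mathbb Z$.

We use the convolution theorem (VW, Theorem 3.11.2). It concerns locally asymptotically normal experiments indexed by a linear subspace of a Hilbert space, and a Banach-valued parameter with continuous linear derivative. Every regular limit is then the sum of a tight centered Gaussian element and an independent element. The covariances of the Gaussian element are the inner products of the representers of the derivative in the closure of the subspace.

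Lemma S.5 gives local asymptotic normality on $\mathcal G_0$. Take the parameter $\vartheta_\nu(t)+N^{-1/2}h^{-\nu}\langle f_{\nu,t},g\rangle$, whose derivative is continuous because $\sup_{\mathcal I}\|f_{\nu,t}\|<\infty$. By (S.7), $f^\circ_{\nu,t}$ represents the $(\nu,t)$ coordinate of the derivative. By Lemma S.6, it lies in the closure of $\mathcal G_0$. The Gaussian element is therefore $\mathbb Z$. ∎

## S.4 Proof of Theorem 4

Write $\dot\vartheta(g)=\langle f,\pi_g\rangle$. We first show that
$$\sqrt Nh^\nu\{\vartheta_\nu(t;P_{n,g})-\vartheta_\nu(t)\}\to\dot\vartheta(g). \tag{S.8}$$
For the squared loss, the regression function changes by exactly $N^{-1/2}\mathrm E_s[\varepsilon\,g(x/h)]$. Near zero this is a piecewise polynomial, and (S.8) follows from the definition of $k_\nu$.

For $\nu=0$, the perturbed limit laws are $(1+N^{-1/2}g(0_s))P_s$. By (S.6) and $L^2$ continuity, the expectation of $\psi_t(Y-\theta_{s,0}(t)-v)$ under such a law is
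$$\varphi_s(t)\big\{-v(1+o(1))+N^{-1/2}\big(\mathrm E_s[\varepsilon_tg(0_s)]+o(1)\big)\big\}\qquad(v\to0).$$
This expectation is monotone in $v$, so it changes sign at $v=N^{-1/2}\{\mathrm E_s[\varepsilon_tg(0_s)]+o(1)\}$. Taking the difference between the sides gives (S.8).

*Upper bound.* By Lemma S.5, (S.7) and (S.8), our estimator has $\mathcal L_g=\mathrm N(\langle f^\circ,R_g\rangle,\mathsf s^2)$. Its mean is
$$\int\Big\{K\,\mathrm E_s\big[\pi^Y(R_g-\mathrm E_s[R_g\mid Z])\big]+\rho\,\mathrm E_s\big[\pi^Z\,\mathrm E_s[R_g\mid Z]\big]\Big\}du.$$
Write $K=\sqrt{K(1-K)}\sqrt{\omega_Y}$ where $K<1$, and similarly for $\rho$. Where a kernel equals one, $J(g)<\infty$ forces the corresponding part of $R_g$ to vanish almost everywhere. The Cauchy–Schwarz inequality bounds the absolute mean by $\mathsf bJ(g)$. Hence the risk is at most $\mathsf s^2+\mathsf b^2=\mathscr R$.

*Lower bound.* Let $M_1$ and $M_2$ be the suprema of the absolute mean and the standard deviation of $\mathcal L_g$. We may assume both are finite. Fix $g$ with $J(g)\le1$.

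Along a subsequence, $\big(\sqrt Nh^\nu(\tilde\vartheta-\vartheta_\nu(t)),\Xi_n(g)\big)$ converges under $P_{n,0}$ to a pair $(U,\Xi)$ with law $\mathbb Q_0$. Put $d\mathbb Q_c=\exp(c\,\Xi-c^2\|g\|^2/2)\,d\mathbb Q_0$. By Le Cam's third lemma and (S.8), $U-c\dot\vartheta(g)$ has law $\mathcal L_{cg}$ under $\mathbb Q_c$ for $|c|\le1$.

Let $\bar U(c)$ be the mean of $U$ under $\mathbb Q_c$. The Cauchy–Schwarz inequality gives
$$|\bar U(c')-\bar U(c)|=\Big|\mathrm{Cov}_{\mathbb Q_c}\Big[U,\frac{d\mathbb Q_{c'}}{d\mathbb Q_c}\Big]\Big|\le M_2\big(e^{(c'-c)^2\|g\|^2}-1\big)^{1/2}.$$
Summing over increasingly fine grids of $[-1,1]$ yields $|\bar U(1)-\bar U(-1)|\le2M_2\|g\|$. The left side is at least $2|\dot\vartheta(g)|-2M_1$. By rescaling $g$,
$$|\dot\vartheta(g)|\le M_1J(g)+M_2\|g\|\qquad\text{for every }g\in\mathcal G\text{ with }J(g)<\infty.$$
Apply this to the sequence of Lemma S.6. In the limit,
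$$\mathscr R\le M_1\mathsf b+M_2\mathsf s\le(M_1^2+M_2^2)^{1/2}\,\mathscr R^{1/2}. \tag{S.9}$$
Therefore $\mathrm{Risk}(\tilde\vartheta)=M_1^2+M_2^2\ge\mathscr R$.

*Uniqueness.* Suppose an estimator with influence function $\phi$ has risk $\mathscr R$. Equality in (S.9) gives $M_1=\mathsf b$ and $\|\phi\|=M_2=\mathsf s$. Letting $j\to\infty$ in $|\langle\phi,g_j\rangle-\dot\vartheta(g_j)|\le M_1J(g_j)$ gives $\langle\phi,f^\circ\rangle\ge\mathscr R-\mathsf b^2=\mathsf s^2$. Hence $\|\phi-f^\circ\|^2\le0$. ∎
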